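# Stochastic Gradient Descent with an Arbitrary Kernel: Unknown Boundaries and the Limits of Earlier Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning stochastic gradient descent (SGD) in a Hilbert scale reduces the number of iterations, provided that the scale is linked to the input distribution. We determine how much can be gained without such a link. We optimize over all kernels, and hence over all Hilbert scales and all fixed positive preconditioners.

Let the inputs be uniform on a band of unknown width in the $d$-dimensional torus. For every kernel, the worst-case excess risk after $T$ iterations on $n$ samples is at least $(nT)^{-1/2}$, up to logarithms, until the minimax rate is reached. This holds even if step-size, batch size and stopping time are tuned to the distribution. An explicit kernel attains the bound. Thus the least number of iterations giving the minimax rate in $H^u$, $u>d/2$, is $n^{(2u-d)/(2u+d)}$ up to logarithms, against $O(\log n)$ when the inputs fill the torus. We also show that for every kernel with capacity exponent $\nu$, source conditions of order above $\nu/2$ fail generically.

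## 1 Introduction

The choice of kernel affects both the accuracy of SGD and the number of iterations it needs. Mücke and Reiss [11] exploit this by replacing the kernel with another member of a Hilbert scale, which keeps the learning rate and allows earlier stopping. For deterministic inverse problems, Egger and Neubauer [6] reduce the number of iterations to its square root in this way. Both analyses assume a *link condition* between the scale and the operator to be inverted. In learning, that operator depends on the unknown input distribution. This raises the question of how early SGD can stop with the best preconditioner chosen before the data are seen.

For a given kernel, rates and stopping times under source and capacity conditions are well understood [3, 5, 8, 10, 12]. Preconditioners computed from the data can be much faster [9], and $O(\log n)$ iterations suffice in [15]. Existing lower bounds concern particular choices: smooth kernels in [9], a given preconditioner in [17], and low-rank corrections of the identity in [18]. Boundaries are also known to cause trouble for particular methods. They limit the bias of smoothing splines [14] and the superconvergence of Sobolev kernels [7], and they make unfitted finite elements ill-conditioned [2]. None of these results excludes a better kernel.

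We show that no kernel avoids the boundary effect, and we find its exact cost. For Sobolev targets of order $u>d/2$ and inputs on an unknown band,

$$\inf_{K}\ \sup_{\rho}\ \inf_{\gamma,\ b,\ t\le T}\ \mathbb E\|\bar f_t-f_\rho\|_\rho^2\ =\ (nT)^{-1/2}\qquad\text{for }\ \log n\lesssim T\le n^{\frac{2u-d}{2u+d}},$$

up to logarithmic factors. The kernel may depend on $n$, $T$ and $u$, and we assume neither continuity nor any rate of eigenvalue decay. To our knowledge, this is the first such bound that holds for all kernels.

The main tool is a deterministic inequality. As a domain grows into the support of the target, a definite part of the target must at some point lie in the slowly learned part of the spectrum. Only a kernel with many large eigenvalues can keep this part small, and each such eigenvalue costs variance.

**Outline.** Section 2 fixes the algorithm and recalls the known stopping times. Section 3 presents the deterministic inequality. Section 4 states and discusses the main results. The proofs are in the Appendix.

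## 2 Kernel SGD and Preconditioning: State of the Art

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The excess risk of $g$ is $\|g-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

**Assumption 2.1.** A *kernel* is a measurable positive semidefinite function $K$ on $\mathcal X\times\mathcal X$ whose reproducing kernel Hilbert space $\mathcal H$ is separable, with $\kappa^2:=\sup_xK(x,x)<\infty$.

Write $K_x=K(x,\cdot)$. Tail-averaged SGD with step-size $\gamma$ and batch size $b$ starts at $f_0=0$ and sets

$$f_t=f_{t-1}-\frac\gamma b\sum_{i\in B_t}\big(f_{t-1}(x_i)-y_i\big)K_{x_i},\qquad \bar f_T=\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}f_t. \tag{2.1}$$

We consider two sampling schemes.

- **(R)** Each $B_t$ consists of $b$ indices drawn independently and uniformly from $\{1,\dots,n\}$, with any number of passes. This is the scheme of [11].
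- **(S)** The data are streamed: $B_t=\{b(t-1)+1,\dots,bt\}$ and $bT\le n$.

SGD in the space $\mathcal H_s$ of a Hilbert scale generated by $L$ uses $L^{-2s}K_x$ in place of $K_x$. This is (2.1) for the kernel $\langle L^{-s}K_x,L^{-s}K_{x'}\rangle_{\mathcal H}$. The same applies to any fixed positive preconditioner, so a statement about all kernels covers all these methods.

Let $\mathcal T=\int K_x\otimes K_x\,d\rho_X$. The usual source and capacity conditions are

$$f_\rho=\mathcal T^\beta h\ \ \rho_X\text{-a.e. for some }h\in\mathcal H,\qquad \mathcal N_{\mathcal T}(\lambda):=\operatorname{tr}\,\mathcal T(\mathcal T+\lambda)^{-1}\lesssim\lambda^{-\nu}. \tag{2.2}$$

They lead to the stopping time $n^{1/(1+2\beta+\nu)}$ [10, 11]. For a target in $H^u$ and the kernel of $H^u$, this is $n^{2u/(2u+d)}$. For uniform inputs on the torus and $u>d$, the kernel of $H^{u/2}$ gives $\beta=1/2$, and the stopping time drops to its square root $n^{u/(2u+d)}$.

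## 3 Moving Boundaries: Theory and Examples

In this section $(\mathcal X,\mu)$ is any probability space with increasing sets $(\Omega_\ell)_{0\le \ell\le1}$ such that $\mu(\Omega_\ell)=\ell$. We write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega,\mu)$. Let $\mathcal S_\ell:\mathcal H\to L^2(\Omega_\ell,\mu)$ be the restriction map, and put $\mathcal C_\ell=\mathcal S_\ell^*\mathcal S_\ell$ and $\mathcal L_\ell=\mathcal S_\ell\mathcal S_\ell^*$.

Let $N_\ell(\lambda)$ be the number of eigenvalues of $\mathcal C_\ell$ exceeding $\lambda$. For $f\in L^2(\mu)$ define

$$m_\ell(\tau)=\|\mathbf 1_{[0,\tau]}(\mathcal L_\ell)f\|^2_{\Omega_\ell},$$

$$A_\ell(z)=\min_{g\in\mathcal H}\big\{\|f-g\|_{\Omega_\ell}^2+z\|g\|_{\mathcal H}^2\big\}=\langle f,z(\mathcal L_\ell+z)^{-1}f\rangle_{\Omega_\ell}.$$

Thus $m_\ell(\tau)$ measures the part of $f$ that gradient descent on $\Omega_\ell$ has not learned by time $1/\tau$. The quantity $A_\ell(z)$ is nondecreasing in $\ell$ and $z$, while $A_\ell(z)/z$ is nonincreasing in $z$. Moreover,

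$$A_\ell(z)\ge \tfrac z2\|f\|_{\Omega_\ell}^2\qquad\text{if }\|\mathcal C_1\|\le1\text{ and }z\le1. \tag{3.1}$$

**Definition 3.1 (Chain).** A sequence $\ell_0<\dots<\ell_J$ is a *$\lambda$-chain* if $\mathcal C_{\ell_j}+\lambda\preceq7(\mathcal C_{\ell_{j-1}}+\lambda)$ for all $j$.

**Lemma 3.2.** *Let $\|\mathcal C_1\|\le1$, $\lambda>0$ and $0\le a<a'\le1$. There is a $\lambda$-chain from $a$ to $a'$ with $J\le1+N_{a'}(\lambda)\log_2(1+1/\lambda)$.*

**Theorem 3.3 (Moving Boundary Inequality).** *Let $\ell_0<\dots<\ell_J$ be a $\lambda$-chain and let $f$ vanish on $\Omega_{\ell_0}$. If $k\ge3+\frac12\log_2J$ is an integer and $\tau=2^{10}k^4\lambda$, then*

$$\sum_{j=1}^Jm_{\ell_j}(\tau)\ \ge\ 2^{-8}A_{\ell_J}(\lambda).$$

With Lemma 3.2 and (3.1), this shows that some domain has $m_\ell(\tau)\gtrsim\tau\|f\|^2_{\Omega_{\ell_J}}/(1+N_1(\lambda))$, up to logarithms. Two quite different kernels on $[0,1)$ exhibit this order, with $\Omega_\ell=[0,\ell)$.

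**Example 3.4 (Histograms).** Let $K$ be the kernel of the projection onto functions that are constant on $N$ equal cells. If $\Omega_\ell$ contains a fraction $\tau$ of a cell on which $f=1$, then that cell has eigenvalue $\tau$ and contributes $\tau/N$ to $m_\ell(\tau)$.

**Example 3.5 (A Sobolev kernel).** Let $K(x,x')=1+\min\{x,x'\}$. The eigenvalues of $\mathcal L_\ell$ are of order $j^{-2}$, so $N_\ell(\tau)\asymp\tau^{-1/2}$. The eigenfunctions are sinusoids with $e'(0)=e(0)$ and $e'(\ell)=0$. After two integrations by parts, a smooth $f$ has coefficients $O(j^{-2})$. Hence $m_\ell(\tau)\lesssim\tau^{3/2}$.

## 4 SGD with an Arbitrary Kernel: Learning Rates and Stopping Times

### 4.1 The Model

From now on $\mathcal X=\mathbb T^d=[0,1)^d$, $\mu$ is Lebesgue measure, and $\Omega_\ell=\{x:x^{(1)}<\ell\}$. The Sobolev scale has norms $\|f\|_u=\|(\mathrm{Id}+\Delta)^{u/2}f\|_{L^2}$, with $\Delta\ge0$. We fix $u>d/2$ and set

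$$T_n^*=n^{\frac{2u-d}{2u+d}},\qquad\text{so that}\qquad (nT_n^*)^{-1/2}=n^{-\frac{2u}{2u+d}}$$

is the minimax rate. Unless stated otherwise, implicit constants and the meaning of "$n$ large" depend only on $u$ and $d$.

**Definition 4.1 (Model class).** The class $\mathcal P$ consists of all $\rho$ with the following properties.

- The coordinate $x^{(1)}$ has a density with values in $[\frac12,2]$ on some interval $I\subseteq[0,1]$, and zero elsewhere.
- The remaining coordinates are uniform on $\mathbb T^{d-1}$ and independent of $x^{(1)}$.
- $\|f_\rho\|_u\le1$ and $|y-f_\rho(x)|\le1$.

The lower bounds use only the distributions $\rho_{\ell,f}\in\mathcal P$ in which $x$ is uniform on $\Omega_\ell$, $\ell\in[\frac12,1]$, and $y=f(x)+\eta$ with an independent fair sign $\eta$.

**Definition 4.2 (Admissible run).** Fix one of the two sampling schemes. A run $(\gamma,b,t)$ with $t$ iterations is *admissible* if $\gamma\|\mathcal C_1\|\le\frac14$ and, under (R) only, $\gamma\kappa^2\le\sqrt{n/t}$. We write

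$$\mathcal R_\rho(K,T)=\inf\big\{\mathbb E\|\bar f_t-f_\rho\|_\rho^2:\ (\gamma,b,t)\text{ admissible},\ t\le T\big\}.$$

Up to a constant, the first requirement is stability of gradient descent for uniform inputs. For $t\le n$, both requirements follow from the condition $\gamma\kappa^2\le\frac14$ of [11]. They also allow the much larger steps that large batches make possible. Note that $\mathcal R_\rho$ lets an oracle tune the run to $\rho$.

### 4.2 The Earliest Possible Stopping Time

**Theorem 4.3 (Lower Bound).** *Let $n$ be large and $1\le T\le T_n^*$. For either sampling scheme and every kernel $K$, there are $\ell\in[\frac12,1]$ and $f\in C^\infty(\mathbb T^d)$ with $\|f\|_u\le1$ such that*

$$\mathcal R_{\rho_{\ell,f}}(K,T)\ \ge\ (nT)^{-1/2}(\log n)^{-u-15}.$$

**Theorem 4.4 (Upper Bound).** *There is $C_0=C_0(u,d)$ with the following property. Let $n$ be large, $T\ge C_0\log n$, and $n^{d/(2u+d)}\le N\le\sqrt{n/T}$. There are a kernel of rank $O(N)$ and an admissible run $(\gamma,n,T)$ under (R) such that, for all $\rho\in\mathcal P$,*

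$$\mathbb E\|\bar f_T-f_\rho\|_\rho^2\ \lesssim\ \frac Nn+\frac1{NT}.$$

*The second term can be omitted if $I=[0,1]$.*

Choosing $N=\sqrt{n/T}$ gives matching bounds.

**Corollary 4.5.** *Under (R), for $n$ large and $C_0\log n\le T\le T_n^*$,*

$$(nT)^{-1/2}(\log n)^{-u-15}\ \le\ \inf_K\sup_{\rho\in\mathcal P}\mathcal R_\rho(K,T)\ \lesssim\ (nT)^{-1/2}.$$

*In particular, some kernel attains the minimax rate on $\mathcal P$ in $\lfloor T_n^*\rfloor$ iterations, and every kernel needs at least of order $T_n^*(\log n)^{-2u-30}$ iterations to do so.*

These results have several consequences.

**(a) The value of preconditioning.** Plain SGD in $H^u$ stops after $n^{2u/(2u+d)}$ iterations. Up to logarithms, the best fixed preconditioner saves exactly the factor $n^{d/(2u+d)}$, which is the effective dimension of the problem. For $u>d$, no kernel achieves the square-root reduction of Section 2 on $\mathcal P$.

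**(b) The role of the link condition.** If $I=[0,1]$, then $\|\cdot\|_\rho\asymp\|\cdot\|_0$, which is a two-sided link condition. Theorem 4.4 with $N=n^{d/(2u+d)}$ then gives the minimax rate in $O(\log n)$ iterations. Not knowing the single number $\ell$ therefore raises the count from logarithmic to polynomial. In particular, no fixed preconditioner for SGD reproduces the iteration count of [15].

**(c) Smoothness does not help.** With polylogarithmically many iterations, the worst-case risk is at least $n^{-1/2-o(1)}$, however large $u$ is.

**(d) Other algorithms.** Under (R), the proof of the lower bound uses only the conditional mean of the estimator given the data, and the filter inequality (A.1). That inequality also holds for the last iterate, and for ridge regression with parameter $1/(\gamma T)$. The lower bound applies to both.

**(e) Scope.** The kernel is a single one, independent of the data and constant along the run. Momentum is not covered. The lower bound passes to every class containing the distributions $\rho_{\ell,f}$. For $d\ge2$, the matching upper bound is proved for bands only, and richer families of supports may be harder.

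### 4.3 Typical Boundaries and Source Conditions

The width $\ell$ in Theorem 4.3 depends on the kernel. For translation-invariant kernels, which include the Sobolev and diffusion scales of [11] on the torus, the bound holds on average over $\ell$ and for one fixed target.

**Theorem 4.6 (Average Width).** *Fix a smooth $f\ne0$ with $\|f\|_u\le 1$, supported in $\{\frac34\le x^{(1)}\le\frac78\}$. Let $n\ge n_0(u,d,f)$. For every translation-invariant kernel and every admissible run with $T\le T_n^*$ iterations,*

$$\int_{1/2}^1\mathbb E_{\rho_{\ell,f}}\|\bar f_T-f\|^2_{\rho_{\ell,f}}\,d\ell\ \ge\ (nT)^{-1/2}(\log n)^{-15}.$$

For an arbitrary fixed kernel, the obstruction is typical in the sense of Baire. It ties together the two exponents in (2.2), which are usually treated as unrelated.

**Theorem 4.7 (Capacity Limits the Source Condition).** *Let $K$ be any kernel with $\mathcal N_{\mathcal C_1}(\lambda)=O(\lambda^{-\nu})$. Consider the pairs $(\ell,f)\in(0,1]\times C^\infty(\mathbb T^d)$ for which $f$ satisfies the source condition in (2.2), for uniform inputs on $\Omega_\ell$, with some $\beta>\nu/2$. These pairs form a meagre set.*

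The threshold is sharp in Example 3.5, where $\nu=\frac12$ and every smooth function has every order $\beta<\frac14$. Since $\nu=1$ is always valid, the regime $\beta>\frac12$, in which tail-averaging improves on uniform averaging [10], is non-generic for every kernel. The same restriction applies to any link or lifting condition [11, 13] that turns Sobolev smoothness into a source condition with $\beta>\nu/2$.

# Appendix

## A Notation

Replacing $(K,\gamma)$ by $(cK,\gamma/c)$ changes neither the iterates nor admissibility. If $\mathcal C_1=0$, the iterates vanish and Theorems 4.3, 4.6 and 4.7 are trivial. In Appendices C, D and E.1 we therefore assume $\|\mathcal C_1\|=1$. Then $\gamma\le\frac14$, and $\|\mathcal T\|\le2$ for $\rho\in\mathcal P$.

Equip $\mathbb R^n$ with the norm $\|v\|_n^2=\frac1n\sum_i v_i^2$. Let $\hat{\mathcal S}:\mathcal H\to\mathbb R^n$ be evaluation at the inputs, and let $\hat{\mathcal T}=\hat{\mathcal S}^*\hat{\mathcal S}$. For a run with $T$ iterations, put $\Lambda=\gamma T$ and

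$$W_t(\sigma)=\frac{\gamma}{\lceil T/2\rceil}\sum_{\substack{T/2<t'\le T\\ t'\ge t}}(1-\gamma\sigma)^{t'-t},\qquad G=\sum_{t=1}^TW_t,\qquad \phi(\sigma)=\sigma G(\sigma).$$

The function $1-\phi$ is the tail average of $(1-\gamma\sigma)^t$. For $0\le\sigma\le1/\gamma$ we have

$$\tfrac13\min\{1,\Lambda\sigma\}\le\phi(\sigma)\le\min\{1,\Lambda\sigma\}, \tag{A.1}$$

$$1-\phi(\sigma)\le e^{-\Lambda\sigma/2},\qquad 0\le W_t(\sigma)\le\min\{\gamma,\,2/(T\sigma)\}. \tag{A.2}$$

Under (R), the conditional mean of $f_t$ given the data is the gradient descent iterate $g_t$. Its tail average is $\bar g_T=G(\hat{\mathcal T})\hat{\mathcal S}^*y$.

Set $\delta=100\kappa^2(\log n)/n$ under (R), and $\delta=0$ under (S). Every admissible run with at most $T\le T_n^*$ iterations satisfies

$$\delta\Lambda\le100\sqrt{T/n}\,\log n\le100\,n^{-\frac d{2u+d}}\log n. \tag{A.3}$$

Finally, let $D_z=(\mathcal T+z)^{-1/2}(\hat{\mathcal T}-\mathcal T)(\mathcal T+z)^{-1/2}$. Under (R), Proposition E.1 gives, for each $z\ge\delta$,

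$$\mathbb P\Big(\|D_z\|>\tfrac12\sqrt{\delta/z}\Big)\le16n^{-4}. \tag{A.4}$$

Whenever $\|D_z\|\le\frac12$, we have

$$\tfrac12(\mathcal T+z)\preceq\hat{\mathcal T}+z\preceq\tfrac32(\mathcal T+z). \tag{A.5}$$

## B Calculations along Chains

The first proof uses determinant doubling, a device from linear bandits [1].

**Proof of Lemma 3.2.** Let $\Pi=\mathbf 1_{(\lambda,\infty)}(\mathcal C_{a'})$, and consider $\Gamma_\ell=\Pi\mathcal C_\ell\Pi+\lambda$ on the range of $\Pi$. The function $\ell\mapsto\log_2\det\Gamma_\ell$ is nondecreasing. It is continuous because $\|\mathcal C_\ell-\mathcal C_{\ell'}\|\le\kappa^2|\ell-\ell'|$. Its increase over $[a,a']$ is at most $N_{a'}(\lambda)\log_2(1+1/\lambda)$.

We can therefore divide $[a,a']$ into the stated number of intervals so that the increase over each is at most $1$. Let $[\ell,\ell']$ be one of them and put $S=\Omega_{\ell'}\setminus\Omega_\ell$. The eigenvalues of $\Gamma_\ell^{-1}\Gamma_{\ell'}$ are at least $1$ and have product at most $2$. Hence $\Gamma_{\ell'}-\Gamma_\ell\preceq\Gamma_\ell$.

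Write $g\in\mathcal H$ as $v+w$ with $v=\Pi g$. Then $\|w\|_{\Omega_{a'}}^2\le\lambda\|w\|_{\mathcal H}^2$, and

$$\|g\|_S^2\le2\|v\|_S^2+2\lambda\|w\|_{\mathcal H}^2\le2\|v\|_{\Omega_\ell}^2+2\lambda\|g\|_{\mathcal H}^2\le4\|g\|_{\Omega_\ell}^2+6\lambda\|g\|_{\mathcal H}^2.$$

Thus $\mathcal C_{\ell'}-\mathcal C_\ell\preceq6(\mathcal C_\ell+\lambda)$. ∎

The next proof starts from a block version of the innovation identity for ridge regression, compare [19].

**Proof of Theorem 3.3.** We abbreviate the index $\ell_j$ by $j$. Put $S_j=\Omega_j\setminus\Omega_{j-1}$, $A=A_J(\lambda)$ and $M=\sum_{j=1}^Jm_j(\tau)$. Let $h_j(z)$ be the minimizer defining $A_j(z)$. Its residual on $\Omega_j$ is $r_j(z)=f-h_j(z)=z(\mathcal L_j+z)^{-1}f$. Define

$$Z(z)=\sum_{j=1}^J\mathbf 1_{S_j}\,r_j(z)\in L^2(\mu).$$

*Step 1: the size of $Z$.* Subtracting the normal equations for $h_j$ and $h_{j-1}$ gives

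$$(\mathcal C_{j-1}+z)(h_j-h_{j-1})=\int_{S_j}r_j(x)K_x\,d\mu(x)=:v_j.$$

Expand the quadratic objective on $\Omega_{j-1}$ around its minimizer $h_{j-1}$ and evaluate it at $h_j$. This yields

$$A_j(z)-A_{j-1}(z)=\|r_j\|_{S_j}^2+\|(\mathcal C_{j-1}+z)^{-1/2}v_j\|_{\mathcal H}^2.$$

For $z=\lambda$, the chain condition bounds the last term by $6\|r_j\|_{S_j}^2$. Since $f$ vanishes on $\Omega_{\ell_0}$, we have $A_{\ell_0}(z)=0$. Summing over $j$ gives

$$\|Z(z)\|^2\le A_J(z)\quad\text{for all }z>0,\qquad \|Z(\lambda)\|^2\ge A/7. \tag{B.1}$$

*Step 2: $Z$ is close to a polynomial vanishing at zero.* For $\sigma>\tau$,

$$\frac z{\sigma+z}=-\sum_{i=1}^k\Big(-\frac z\sigma\Big)^i+\Big(-\frac z\sigma\Big)^k\frac z{\sigma+z}.$$

Set $p_j(z)=-\sum_{i=1}^k(-z)^i\mathcal L_j^{-i}\mathbf 1_{(\tau,\infty)}(\mathcal L_j)f$. For $0<z\le\tau/2$, splitting the spectrum at $\tau$ shows that

$$\|r_j(z)-p_j(z)\|_{\Omega_j}\le\sqrt{m_j(\tau)}+2^{-k}\|r_j(z)\|_{\Omega_j}.$$

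Here $\|r_j(z)\|_{\Omega_j}^2\le A_J(z)$, and $2^{-k}\sqrt J\le\frac18$. The $L^2(\mu)$-valued polynomial $P=\sum_j\mathbf 1_{S_j}p_j$ has degree at most $k$, satisfies $P(0)=0$, and obeys

$$\|Z(z)-P(z)\|\le\sqrt M+\tfrac18\sqrt{A_J(z)},\qquad0<z\le\tau/2. \tag{B.2}$$

*Step 3: such a polynomial is small at $\lambda$.* For $z\le\tau/2$ we have $A_J(z)\le A\tau/(2\lambda)$. By (B.1) and (B.2),

$$\sup_{[0,\tau/2]}\|P\|\le\sqrt M+\sqrt{A\tau/\lambda}.$$

Markov's polynomial inequality states that $\sup|p'|\le(2k^2/w)\sup|p|$ for a real polynomial of degree at most $k$ on an interval of length $w$. Applying it to the inner product of $P$ with an arbitrary unit vector gives

$$\|P(\lambda)\|\le\frac{4k^2\lambda}\tau\Big(\sqrt M+\sqrt{A\tau/\lambda}\Big)\le\sqrt M+\tfrac18\sqrt A.$$

Now (B.1) and (B.2) at $z=\lambda$ give $\frac38\sqrt A\le\|Z(\lambda)\|\le2\sqrt M+\frac14\sqrt A$. Hence $M\ge A/256$. ∎

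## C Lower Bounds for Tail-Averaged SGD

### C.1 Bounding Variance and Bias from Below

**Proposition C.1.** *Let $n$ be large. Suppose that an admissible run with at most $T_n^*$ iterations has expected excess risk at most $\varepsilon^2$ under $\rho_{\ell,f}$. Then, with absolute constants:*

1. *$N_\ell(\lambda)\lesssim n\varepsilon^2/(\Lambda\lambda)^2$ for all $\lambda>0$ with $4\delta\le\lambda\le1/\Lambda$.*
2. *$m_\ell\big(\frac1{8\Lambda}\big)\lesssim\varepsilon^2+\delta\Lambda\,A_\ell(1/\Lambda)$.*

Here $\mathcal T=\mathcal C_\ell/\ell\succeq\mathcal C_\ell$, and the integral operator on $L^2(\rho_X)$ is $\mathcal L_\ell/\ell$. In the proofs, $T$ is the length of the run.

**Proof under (S).** The batches are independent, so $\mathbb E\bar f_T=\phi(\mathcal L_\ell/\ell)f$ in $L^2(\rho_X)$. Since $1-\phi\ge\frac12$ on $[0,\frac1{2\Lambda}]$, Jensen's inequality gives the second claim.

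For $i\in B_t$, independence also gives $\mathbb E[\eta_i\bar f_T\mid x_i]=b^{-1}W_t(\mathcal T)K_{x_i}$. The variables $\eta_i\,\mathbb E[\eta_i\bar f_T\mid x_i]$ are the projections of $\bar f_T-f$ onto mutually orthogonal subspaces of the square-integrable $L^2(\rho_X)$-valued random variables. The Bessel and Cauchy–Schwarz inequalities give

$$\varepsilon^2\ge\frac1b\sum_{t=1}^T\operatorname{tr}\big(\mathcal T^2W_t(\mathcal T)^2\big)\ge\frac{\operatorname{tr}\phi(\mathcal T)^2}{bT}.$$

The first claim follows from $bT\le n$ and (A.1). ∎

**Proof under (R).** Let $\tilde f=G(\hat{\mathcal T})\hat{\mathcal S}^*(f(x_i))_{i\le n}$ be the output of tail-averaged gradient descent on noiseless labels. Apply Jensen's inequality conditionally on the data, and then average over the signs. This gives

$$\varepsilon^2\ge\mathbb E\|\tilde f-f\|_\rho^2+\frac1n\,\mathbb E\operatorname{tr}\big(\mathcal T\,\hat{\mathcal T}G(\hat{\mathcal T})^2\big). \tag{C.1}$$

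Put $z=1/(2\Lambda)$, so that $z\ge\delta$ by (A.3). By (A.4), the event

$$\mathcal E=\Big\{\|D_\delta\|\le\tfrac12,\ \ \|D_z\|\le\tfrac12\sqrt{\delta/z}\Big\}$$

has probability at least $\frac34$. On $\mathcal E$, (A.5) holds at both levels $\delta$ and $z$. In particular $\|\hat{\mathcal T}\|\le3+\delta/2\le1/\gamma$, so (A.1) applies to the spectrum of $\hat{\mathcal T}$.

*First claim.* On $\mathcal E$, (A.5) and the min-max principle show that $\hat{\mathcal T}$ has at least $N_\ell(\lambda)$ eigenvalues $\sigma\ge\lambda/4\ge\delta$. A corresponding unit eigenvector $e$ satisfies $\langle e,\mathcal Te\rangle\ge(2\sigma-\delta)/3\ge\sigma/3$. It thus contributes at least $\phi(\sigma)^2/3\gtrsim(\Lambda\lambda)^2$ to the trace in (C.1). All other contributions, on or off $\mathcal E$, are nonnegative. This proves the claim.

*Second claim.* Let $\tilde A(w)=\min_g\{\|f-g\|_\rho^2+w\|g\|^2_{\mathcal H}\}$, so that $\tilde A\le2A_\ell$. Put $\zeta^2=\varepsilon^2+\delta\Lambda\tilde A(1/\Lambda)$.

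*Step 1: a deterministic approximation of $f$.* By (A.1), $\phi(\sigma)^2/\sigma\le2/(\sigma+1/\Lambda)$. Hence, on $\mathcal E$,

$$\|\tilde f\|_{\mathcal H}^2\le2\Lambda\min_g\big\{\|f-g\|_n^2+\Lambda^{-1}\|g\|_{\mathcal H}^2\big\}.$$

The right side has expectation at most $2\Lambda\tilde A(1/\Lambda)$. By (C.1) and Markov's inequality, with probability at least $\frac12$ the event $\mathcal E$ holds together with

$$\|f-\tilde f\|_\rho^2+\delta\|\tilde f\|_{\mathcal H}^2\le8\zeta^2. \tag{C.2}$$

It follows that $\tilde A(\delta)\le8\zeta^2$. Let $g$ be the minimizer defining $\tilde A(\delta)$. It is deterministic, so $\|f-g\|_n^2\le32\zeta^2$ with probability at least $\frac34$. Fix a sample for which this bound, $\mathcal E$ and (C.2) all hold.

*Step 2: the empirical low spectrum.* By (A.5),

$$\|g-\tilde f\|_n^2\le\tfrac32\|g-\tilde f\|_\rho^2+\tfrac\delta2\|g-\tilde f\|_{\mathcal H}^2\lesssim\zeta^2,$$

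and so $\|f-\tilde f\|_n\lesssim\zeta$. On the sample, $f-\tilde f$ equals $(1-\phi)(\hat{\mathcal S}\hat{\mathcal S}^*)f$, and $1-\phi\ge\frac12$ on $[0,z]$. With $\hat\Pi=\mathbf 1_{[0,z]}(\hat{\mathcal T})$ we obtain

$$\|\hat\Pi g\|_n\le\|f-g\|_n+2\|f-\tilde f\|_n\lesssim\zeta.$$

Using (A.5) again, $\|\hat\Pi g\|_\rho^2\le2\|\hat\Pi g\|_n^2+\delta\|g\|_{\mathcal H}^2\lesssim\zeta^2$.

*Step 3: the population low spectrum.* We use the Davis–Kahan argument [4]. Let

$$\Pi=\mathbf 1_{[0,z/2]}(\mathcal T),\qquad X=\Pi(\mathrm{Id}-\hat\Pi),\qquad Y=\hat{\mathcal T}^{-1}(\mathrm{Id}-\hat\Pi).$$

Then $X=\Pi\mathcal TXY+\Pi(\hat{\mathcal T}-\mathcal T)Y$, and the first term has norm at most $\|X\|/2$. By (A.5) at level $z$,

$$\|X\|\le2\,\|\Pi(\mathcal T+z)^{1/2}\|\,\|D_z\|\,\|(\mathcal T+z)^{1/2}Y\|\lesssim\sqrt{\delta/z}.$$

Therefore $\|\Pi g\|_\rho\le\|\hat\Pi g\|_\rho+\sqrt z\,\|X\|\,\|g\|_{\mathcal H}\lesssim\zeta$. Finally,

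$$\|\mathbf 1_{[0,z/2]}(\mathcal L_\ell/\ell)f\|_\rho\le\|f-g\|_\rho+\|\Pi g\|_\rho\lesssim\zeta.$$

Since $\ell z/2\ge1/(8\Lambda)$, the second claim follows. ∎

### C.2 Final Bounds

**Proof of Theorem 4.3.** Put $\varepsilon^2=(nT)^{-1/2}(\log n)^{-u-15}$ and suppose that the theorem fails. For each $\ell\in[\frac12,1]$ and each smooth $f$ with $\|f\|_u\le1$, choose an admissible run with at most $T$ iterations and risk below $\varepsilon^2$. Denote its value of $\Lambda$ by $\Lambda_{\ell,f}\le T/4$, and let

$$\Lambda(a)=\sup\{\Lambda_{\ell,f}:\ \ell\ge a,\ f\text{ as above}\}.$$

*Step 1: an interval on which tuning matters little.* We have $\Lambda(1)>\frac18$. Otherwise Proposition C.1(2), with $\ell=1$ and $f\equiv1$, would give $1\lesssim\varepsilon^2+\delta\Lambda(1)$, contrary to (A.3). Hence $\Lambda(\frac12)/\Lambda(1)\le2n$.

Divide $[\frac12,1]$ into $\lceil\log_2(2n)\rceil$ equal intervals. One of them, $[a,a']$, satisfies $\bar\Lambda:=\Lambda(a)\le2\Lambda(a')$. Choose $\ell^*\ge a'$ and $f^*$ with $\Lambda_{\ell^*,f^*}\ge\bar\Lambda/4$. Set

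$$k=\lceil\log_2n\rceil,\qquad\tau=\frac1{8\bar\Lambda},\qquad\lambda=2^{-10}k^{-4}\tau.$$

Using (A.3), we have

$$T^{-1}(\log n)^{-4}\lesssim\lambda\le1,\qquad\delta/\lambda\lesssim\sqrt{T/n}\,(\log n)^5=o(1). \tag{C.3}$$

*Step 2: small variance gives a short chain.* Proposition C.1(1), applied to $(\ell^*,f^*)$, gives $N_{\ell^*}(\lambda)\lesssim n\varepsilon^2(\log n)^8$. Since $n\varepsilon^2\ge1$, Lemma 3.2 provides a $\lambda$-chain from $a$ to $\ell^*$ with

$$J\lesssim n\varepsilon^2(\log n)^9=\sqrt{n/T}\,(\log n)^{-u-6}.$$

For large $n$, this implies $k\ge3+\frac12\log_2J$. It also gives $J\delta/\lambda\lesssim(\log n)^{-u-1}$.

*Step 3: a short chain forces bias.* Rescale a fixed smooth bump in the variable $x^{(1)}$ to the interval $(a,a')$, and normalize it to a function $f$ with $\|f\|_u=1$. Then $\|f\|_{L^2}^2\gtrsim(a'-a)^{2u}\gtrsim(\log n)^{-2u}$. By (3.1) and (C.3),

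$$A:=A_{\ell^*}(\lambda)\gtrsim T^{-1}(\log n)^{-2u-4}. \tag{C.4}$$

Every point of the chain satisfies $\Lambda_{\ell_j,f}\le\bar\Lambda$. Proposition C.1(2) and the monotonicity properties of $A_\ell(z)$ therefore give $m_{\ell_j}(\tau)\lesssim\varepsilon^2+(\delta/\lambda)A$. By Theorem 3.3,

$$A\lesssim J\varepsilon^2+(J\delta/\lambda)\,A.$$

For large $n$ the last term can be absorbed. This leaves $A\lesssim T^{-1}(\log n)^{-2u-21}$, which contradicts (C.4). ∎

**Proof of Theorem 4.6.** Let $\varepsilon_\ell^2$ be the risk under $\rho_{\ell,f}$. Suppose that its integral is below $\varepsilon^2=(nT)^{-1/2}(\log n)^{-15}$. Then some $\ell\ge\frac78$ has $\varepsilon_\ell^2\le8\varepsilon^2$. As before, Proposition C.1(2) at this $\ell$ shows that $\Lambda>\frac18$. Define $k,\tau,\lambda$ as above with $\bar\Lambda=\Lambda$, so that (C.3) holds. Proposition C.1(1) gives $N_{1/2}(\lambda)\le N_\ell(\lambda)\lesssim n\varepsilon^2(\log n)^8$.

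By Lemma 3.2 there is a $\lambda$-chain from $0$ to $\frac12$ with $J_0\lesssim n\varepsilon^2(\log n)^9$ steps. One of its steps, $[a,a']$, has length at least $1/(2J_0)$, and

$$\|g\|^2_{\Omega_{a'}\setminus\Omega_a}\le6\big(\|g\|_{\Omega_a}^2+\lambda\|g\|_{\mathcal H}^2\big),\qquad g\in\mathcal H.$$

Translations are isometries of $\mathcal H$. We may therefore shift this inequality to the right and then enlarge the domain on its right side. It follows that every increasing sequence in $[\frac12,1]$ with gaps at most $1/(2J_0)$ is a $\lambda$-chain.

Take $h=1/(8J_0)$, $J=3J_0$, and $\ell_j=\frac12+(j+\theta)h$ with $\theta\in[0,1)$. Then $\ell_0<\frac34$ and $\frac78\le\ell_J<1$. Also $J\delta/\lambda\lesssim1/\log n$. The argument of Step 3 gives

$$\lambda\|f\|_{L^2}^2\lesssim\sum_{j=1}^J\varepsilon_{\ell_j}^2.$$

Integrating over $\theta$ yields $T^{-1}(\log n)^{-4}\|f\|^2_{L^2}\lesssim\varepsilon^2/h\lesssim T^{-1}(\log n)^{-21}$. This is false for large $n$. ∎

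## D Error Bounds for an Optimal Kernel

This section proves Theorem 4.4. Its hypotheses imply $T\le T_n^*$.

### D.1 Bounding the Approximation Error

Let $(e_\alpha)_{\alpha\in\mathbb Z^{d-1}}$ be the real trigonometric basis of $L^2(\mathbb T^{d-1})$. For $d=1$ it consists of the constant $1$. Put $\langle\alpha\rangle=(1+|\alpha|^2)^{1/2}$ and write $f=f_\rho=\sum_\alpha f_\alpha\otimes e_\alpha$. Since $\sum_{j\in\mathbb Z}(\langle\alpha\rangle^2+j^2)^{-u}\lesssim\langle\alpha\rangle^{1-2u}$, the Cauchy–Schwarz inequality applied to the Fourier series of $f_\alpha$ gives

$$\sum_\alpha\langle\alpha\rangle^{2u-1}\|f_\alpha\|_\infty^2\lesssim\|f\|_u^2\le1. \tag{D.1}$$

Let $\omega=N^{1/d}$. For $|\alpha|\le\omega$, let $V_\alpha$ be the space of piecewise polynomials of degree at most $\lceil u\rceil$, without continuity constraints, on

$$M_\alpha=\big\lceil\omega+N\langle\alpha\rangle^{1-2u}\big\rceil$$

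equal cells of $[0,1)$. Let $K$ be the kernel of $\mathcal H=\bigoplus_{|\alpha|\le\omega}V_\alpha\otimes e_\alpha$, equipped with the norm of $L^2(\mathbb T^d)$. Then $\mathcal C_1=\mathrm{Id}$. Since $2u-1>d-1$, both $\dim\mathcal H$ and $\kappa^2$ are $O(\sum_\alpha M_\alpha)=O(N)$.

Choose $\gamma=\gamma(u,d)\le\frac14$ with $\gamma\kappa^2\le N$, and take $b=n$. This run is admissible. Set $C_0=4/\gamma$, so that $\Lambda\ge4\log n$.

Decompose $\mathcal H=\mathcal H_{\rm in}\oplus\mathcal H_{\rm cut}\oplus\mathcal H_{\rm out}$ according to whether a cell lies inside $I$, has an endpoint of $I$ in its interior, or lies outside $I$, up to null sets. By the product form of $\rho_X$, these subspaces are invariant under $\mathcal T$. Moreover $\mathcal T\succeq\frac12$ on $\mathcal H_{\rm in}$.

Let $g=g_{\rm in}+g_{\rm cut}$ be the $L^2(\mathbb T^d)$-projection of $f$ onto the first two summands. Elements of $\mathcal H_{\rm out}$ vanish $\rho_X$-a.e. Standard piecewise polynomial approximation gives $\operatorname{dist}_{L^2}(f_\alpha,V_\alpha)\lesssim M_\alpha^{-u}\|f_\alpha\|_{H^u(\mathbb T)}$. The modes $|\alpha|>\omega$ have total squared norm $O(\omega^{-2u})$. Together with (D.1), this yields

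$$\|f-g\|_\rho^2\lesssim\omega^{-2u}\le\frac Nn,\qquad\|g_{\rm cut}\|_{\mathcal H}^2\le2\sum_{|\alpha|\le\omega}\frac{\|f_\alpha\|_\infty^2}{M_\alpha}\lesssim\frac1N. \tag{D.2}$$

Also $\|g\|_{\mathcal H}\le1$, and $g_{\rm cut}=0$ if $I=[0,1]$.

### D.2 Bounding the Estimation Error

We first work on $\mathcal E_1=\{\|D_1\|\le\frac12\}$, where $\|\hat{\mathcal T}\|\le4\le1/\gamma$. We use the norm $|v|_*^2=\langle v,(\hat{\mathcal T}+1/\Lambda)v\rangle_{\mathcal H}$. As in [8, 10], we compare SGD with gradient descent:

$$\bar f_T-g=(\bar f_T-\bar g_T)+G(\hat{\mathcal T})\hat{\mathcal S}^*(y-\hat{\mathcal S}g)-(1-\phi)(\hat{\mathcal T})g.$$

*First term.* Condition on the data. Let $\xi_t$ be the mini-batch gradient minus the full gradient at $f_{t-1}$. These are martingale differences, and

$$f_t-g_t=-\gamma\sum_{s\le t}(\mathrm{Id}-\gamma\hat{\mathcal T})^{t-s}\xi_s,\qquad\bar f_T-\bar g_T=-\sum_{t\le T}W_t(\hat{\mathcal T})\xi_t.$$

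With $Q=\max_{0\le t\le T}\mathbb E\|f_t-y\|_n^2$, we have $\mathbb E\|\xi_t\|_{\mathcal H}^2\le\kappa^2Q/n$. Since $\|g_t-y\|_n\le\|y\|_n$, the first identity gives $Q\le\|y\|_n^2+(\Lambda\kappa^2/n)Q$. Here $\Lambda\kappa^2/n\le\sqrt{T/n}\le\frac12$, and the labels are bounded because $u>d/2$. Thus $Q\lesssim1$.

By (A.2), $(\sigma+1/\Lambda)W_t(\sigma)^2\le3\gamma/T$. Hence

$$\mathbb E|\bar f_T-\bar g_T|_*^2\le3\gamma\kappa^2Q/n\lesssim N/n.$$

*Second term.* By (A.1), $(\sigma+1/\Lambda)\sigma G(\sigma)^2\le2$. The squared norm of this term is therefore at most twice that of the projection of $y-\hat{\mathcal S}g$ onto the range of $\hat{\mathcal S}$. Its expectation given the inputs is at most $2\|f-g\|_n^2+2\dim\mathcal H/n$. By (D.2), this has mean $O(N/n)$.

*Third term.* Let $\hat\Pi=\mathbf 1_{[0,1/4]}(\hat{\mathcal T})$. By (A.2),

$$|(1-\phi)(\hat{\mathcal T})g|_*^2\lesssim\Lambda^{-1}\|\hat\Pi g\|_{\mathcal H}^2+e^{-\Lambda/4}.$$

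Let $\Pi_{\rm in}$ project onto $\mathcal H_{\rm in}$, and put $X=\hat\Pi\Pi_{\rm in}$ and $Y=\mathcal T^{-1}\Pi_{\rm in}$. Then $\|Y\|\le2$ and $X=\hat\Pi\hat{\mathcal T}XY+\hat\Pi(\mathcal T-\hat{\mathcal T})Y$. It follows that $\|X\|\le4\|\hat{\mathcal T}-\mathcal T\|\le12\|D_1\|$, and so

$$\|\hat\Pi g\|_{\mathcal H}\le\|g_{\rm cut}\|_{\mathcal H}+12\|D_1\|.$$

By (A.4), $\mathbb E[\|D_1\|^2\mathbf 1_{\mathcal E_1}]\lesssim N(\log n)/n$. Since $\Lambda\ge4\log n$, the three terms together give

$$\mathbb E\big[|\bar f_T-g|_*^2\,\mathbf 1_{\mathcal E_1}\big]\lesssim\frac Nn+\frac{\|g_{\rm cut}\|_{\mathcal H}^2}T. \tag{D.3}$$

### D.3 Final Bound

Let $\mathcal E_2=\{\|D_{1/\Lambda}\|\le\frac12\}$. By (A.3) and (A.4), $\mathbb P(\mathcal E_2^c)\le16n^{-4}$. We split the expectation of $\|\bar f_T-g\|_\rho^2$ into three parts.

- On $\mathcal E_1\cap\mathcal E_2$, (A.5) gives $\|v\|_\rho^2\le2|v|_*^2$, and (D.3) applies.
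- On $\mathcal E_1\setminus\mathcal E_2$, we use $\|v\|_\rho^2\le2\Lambda|v|_*^2$. Given the inputs, the bounds above show that $\mathbb E|\bar f_T-g|_*^2\lesssim1+\|f-g\|_n^2\lesssim N$. This part is $O(TNn^{-4})$.
- On $\mathcal E_1^c$, we use $\|f_t\|_{\mathcal H}\le(1+\gamma\kappa^2)\|f_{t-1}\|_{\mathcal H}+\gamma\kappa\max_i|y_i|$, which bounds the error by $n^{O(T)}$. Since $n/N\ge NT$, Proposition E.1 gives $\mathbb P(\mathcal E_1^c)\lesssim ne^{-cNT}$ for some $c>0$. As $N\ge n^{d/(2u+d)}$, this part is $O(1/n)$.

Combining these bounds with (D.2) proves Theorem 4.4. ∎

## E Additional Results

### E.1 Generic Failure of Source Conditions

**Proof of Theorem 4.7.** Source conditions become stronger as $\beta$ grows. It therefore suffices to treat one $\beta>\nu/2$ and take a countable union.

Put $q_\tau(\ell,f)=\|e^{-\mathcal L_\ell/\tau}f\|_{\Omega_\ell}$. This is a seminorm in $f$, bounded by $\|f\|_{L^2}$. It is jointly continuous in $(\ell,f)$, because $\mathcal L_\ell$, extended by zero, is continuous in $\ell$ in Hilbert–Schmidt norm. The sets

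$$F_i=\big\{(\ell,f):\ q_\tau(\ell,f)\le i\,\tau^{\beta+1/2}\text{ for all }\tau>0\big\},\qquad i\in\mathbb N,$$

are thus closed. By spectral calculus, every pair satisfying the source condition of order $\beta$ lies in one of them. It remains to show that each $F_i$ has empty interior.

Suppose that $F_i$ contains $[a,a']\times U$, where $a<a'$ and $U$ is a nonempty open set. Take $f_0\in U$ and a smooth $f\ne0$ supported in $\{a<x^{(1)}<a'\}$, small enough that $f_0+f\in U$. For this $f$ and all $\ell\in[a,a']$,

$$m_\ell(\tau)\le e^2q_\tau(\ell,f)^2\le4e^2i^2\tau^{1+2\beta}.$$

Since $N_{a'}(\lambda)\le2\mathcal N_{\mathcal C_1}(\lambda)$, Lemma 3.2 gives $\lambda$-chains from $a$ to $a'$ with $J=O(\lambda^{-\nu}\log(1/\lambda))$. Theorem 3.3 with $k=O(\log(1/\lambda))$, together with (3.1), yields

$$\lambda\|f\|_{L^2}^2=O\big(\lambda^{1+2\beta-\nu}\log^{5+8\beta}(1/\lambda)\big)\qquad\text{as }\lambda\to0.$$

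This is impossible because $2\beta>\nu$. ∎

### E.2 Probabilistic Bounds

We use Bernstein's inequality with intrinsic dimension [16, Theorem 7.7.1], applied to both signs. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $s\ge\|V\|^{1/2}+B/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Bs/3}\Big).$$

**Proposition E.1.** *For $z>0$ and $0<s\le1$,*

$$\mathbb P(\|D_z\|>s)\le8\Big(1+\frac{\kappa^2}z\Big)\exp\Big(-\frac{s^2nz}{5\kappa^2}\Big).$$

**Proof.** The operator $D_z$ is a sum of $n$ independent centered terms of norm at most $B=\kappa^2/(nz)$. For any unit vector $e$, its variance is dominated by

$$V=B\big(\mathcal T(\mathcal T+z)^{-1}+e\otimes e\big).$$

We have $B\le\|V\|\le2B$ and $\operatorname{tr}V\le B(1+\kappa^2/z)$.

If $s^2\le5B$, the asserted bound exceeds $1$. Otherwise $s\ge\sqrt{2B}+B/3$, and Bernstein's inequality gives the bound for the compression of $D_z$ to any finite-dimensional subspace containing $e$. Along an increasing sequence of such subspaces with dense union, the norms of the compressions increase to $\|D_z\|$. ∎
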